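# Generate-and-Select under Posterior Coverage: Near-Optimal Regret without Exact Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Generate-and-select (GaS) optimizes an expensive function by applying an acquisition rule to a growing pool of generated candidates. The regret bound of Sharma, Frazier and Astudillo assumes that every batch contains the exact reachable optimum with probability at least $p_{\rm dis}$. We show that, for batches of size $r$, this assumption confines the optimum to a list of at most $r/p_{\rm dis}$ points fixed before the first evaluation. We replace it with *posterior coverage*. In its simplest form, this asks that the pool meet each set with probability at least $p$ times the posterior probability that the set contains the optimum. The parameter $p$ can be constant when $p_{\rm dis}$ is exponentially small. Under coverage, GaS with upper confidence bounds or scaled Thompson sampling keeps the usual $\widetilde O(\sqrt{T\Gamma_T})$ selection term and pays only an additive price for generation. For a kernel of rank $D$ and $N$ possible optima, the price is $\widetilde O(D\sqrt{\log N}/p)$. We treat arbitrary coverage profiles and determine the minimax regret, up to logarithmic factors, for power-law profiles. We also show that unscaled Thompson sampling can incur linear regret for exponentially long, even when the generator samples exactly from the posterior.

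## 1. Introduction

Large language models (LLMs) are increasingly used to propose candidates for Bayesian optimization (BO) over molecules, programs and text. These domains are too large for an acquisition function to be maximized over them. In the generate-and-select framework of Sharma et al., the LLM adds candidates to a cumulative pool, and a Gaussian process (GP) surrogate decides which member of the pool to evaluate.

For Thompson sampling, their main result (Theorem 6) has the form

$$
\mathrm{Regret}(T)\le T\varepsilon_{\rm sup}+O\!\left(\frac{\kappa\sqrt{\log(2|\mathcal X_{\mathcal G}|)}}{p_{\rm dis}}\right)+\widetilde O\big(\sqrt{T\Gamma_T}\big).
\tag{1}
$$

Here $\mathcal X_{\mathcal G}$ is the set the generator can reach, $\varepsilon_{\rm sup}$ is the loss from restricting to that set, $\kappa^2$ bounds the prior variance, and $\Gamma_T$ is the information gain. The middle term accounts for the wait until the exact optimum is proposed. It gives no credit to a generator for learning from data: sampling uniformly from the possible optima already achieves the largest admissible $p_{\rm dis}$.

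Other analyses do allow an adaptive generator, but charge for its approximation error in every round (Menet et al., 2026; Yu et al., 2026). An error of constant size then contributes a linear term. Appendix A discusses this literature.

We therefore ask: *what regret can GaS achieve with a generator that only loosely follows the posterior and almost never proposes the exact optimum?*

Our answer uses the memory of the pool. A candidate that was plausibly optimal when it was generated keeps a high acquisition value until its posterior standard deviation has halved. The generator thus needs to succeed only once per halving, and the kernel limits the number of halvings.

**Contributions.**

- We prove a regret bound under posterior coverage in which the generator's inaccuracy does not multiply the selection term (Theorem 2). The same algorithms recover (1), up to logarithmic factors, under the original assumption. On binary strings, the new bound is polynomial in the length, while (1) is linear in $T$ or exponential in the length for every generator with polynomial batch size (Section 4.4).
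- We prove lower bounds for all selection rules. For power-law profiles they match the upper bound, up to logarithmic factors, jointly in the horizon, the rank, $\log N$ and the coverage parameter (Theorem 4 and Corollary 5).
- We show that the Thompson sampling rule behind (1) does not satisfy the new bound. The one change we make to it, scaling the posterior fluctuation, is necessary (Proposition 6).

## 2. Problem setting

**Optimization objective.** We use the GP model of Sharma et al., with one evaluation per round. We condition throughout on the task-side information. Averaging over it gives unconditional bounds.

The domain $\mathcal X$ is finite, and $f\sim\mathcal{GP}(m,k)$ with $k(x,x)\le\kappa^2$ and $\kappa>0$. Evaluating $x_t$ returns $y_t=f(x_t)+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

**Generative model.** Let $\mathcal H_t$ be the history of proposals, selections and observations before round $t$. The generator returns a nonempty batch $\mathcal P_t\subseteq\mathcal X_{\mathcal G}$ of at most $r$ points, conditionally independent of $f$ given $\mathcal H_t$. Put

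$$
\mathcal X_t=\bigcup_{i\le t}\mathcal P_i,\qquad \mathcal F_t=\sigma(\mathcal H_t,\mathcal P_t).
$$

A selection rule chooses $x_t\in\mathcal X_t$ using $\mathcal F_t$ and fresh randomness.

**Surrogate model.** Given either $\mathcal H_t$ or $\mathcal F_t$, the law of $f$ is the usual GP posterior. We write $\mu_t$, $k_t$ and $\sigma_t$ for its mean, covariance and standard deviation. The information gain is

$$
\Gamma_T=\max_{x_1,\dots,x_T\in\mathcal X_{\mathcal G}}\frac12\sum_{t=1}^T\log\big(1+\sigma_t^2(x_t)/\sigma^2\big).
$$

**Regret.** Let $x^*$ maximize $f$ over $\mathcal X_{\mathcal G}$, with fixed tie-breaking. Put $f^*=f(x^*)$ and $\varepsilon_{\rm sup}=\mathbb E[\max_{\mathcal X}f-f^*]$. Then

$$
\mathrm{Regret}(T)=T\varepsilon_{\rm sup}+\sum_{t=1}^T\mathbb E[f^*-f(x_t)].
$$

We also write

$$
\pi_t(A)=\mathbb P(x^*\in A\mid\mathcal H_t),\qquad
\mathcal X^\circ=\{x:\mathbb P(x^*=x)>0\},\qquad
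\omega=\max_{\mathcal X_{\mathcal G}}m-\min_{\mathcal X_{\mathcal G}}m .
$$

The case $k\equiv0$ shows that a discovery bound must depend on $\omega$, so we read (1) as a statement about $\omega=0$. The letters $c$ and $C$ denote positive absolute constants.

## 3. Method: Generate-and-select under coverage

### 3.1. Proposal generation

Assumption 1 of Sharma et al. implies the *exact discovery* condition

$$
\mathbb P(x^*\notin\mathcal X_t\mid f)\le(1-p_{\rm dis})^t\qquad\text{for all }t\ge1,
\tag{2}
$$

as shown in the proof of their Proposition 3. This condition is restrictive.

**Proposition 1** (Exact discovery requires a short list). *If (2) holds, then $|\mathcal X^\circ|\le r/p_{\rm dis}$.*

*Proof.* Let $g(x)=\mathbb P(x\in\mathcal P_1)$. Since $\mathcal P_1$ is independent of $f$, condition (2) at $t=1$ gives $g(x^*)\ge p_{\rm dis}$ almost surely. Hence $g\ge p_{\rm dis}$ on $\mathcal X^\circ$, while $\sum_xg(x)\le r$. □

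We instead ask the generator to reach sets that the posterior considers likely to contain the optimum.

**Assumption 1** (Posterior coverage). *There is a nondecreasing profile $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ such that, almost surely, for all $t\le T$ and $A\subseteq\mathcal X$,*

$$
\mathbb P(\mathcal X_t\cap A\ne\emptyset\mid\mathcal H_t)\ge\psi\big(\pi_t(A)\big).
$$

**Interpretation.** Proposing the exact optimum with probability $p_{\rm dis}$ after every history corresponds to $\psi(u)=p_{\rm dis}\mathbf 1\{u>0\}$. Under that profile, even the least likely optimum must be proposed at the full rate. The profile $\psi(u)=pu$ holds whenever the generator draws from $\pi_t$ with probability $p$ and behaves arbitrarily otherwise. Such a draw is conditionally independent of $x^*$ and need not be close to it.

**Divergence conditions.** Suppose the batch consists of $r$ independent draws from a distribution $g_t$. Suppose also that, for some $\beta>1$, the Rényi bound

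$$
\sum_x\pi_t(x)^\beta g_t(x)^{1-\beta}\le K^{\beta-1}
$$

holds almost surely. Put $\alpha=\beta/(\beta-1)$. Hölder's inequality gives $g_t(A)\ge\pi_t(A)^\alpha/K$. Since $1-e^{-zv}\ge(1-e^{-z})v$ for $z\ge 0$ and $v\in[0,1]$, coverage holds with

$$
\psi(u)=pu^\alpha,\qquad p=1-e^{-r/K},\qquad 1/p\le1+K/r.
\tag{3}
$$

A density bound $\pi_t\le Kg_t$ gives (3) with $\alpha=1$. These conditions are one-sided, so the generator may place most of its mass on useless candidates.

### 3.2. Acquisition-based selection

Let $N$ be a known upper bound on $|\mathcal X^\circ|$, for example $|\mathcal X_{\mathcal G}|$. Set

$$
a=\sqrt{2\log(2NT^3)},\qquad b=5a,\qquad U_t=\mu_t+b\sigma_t .
$$

We analyze two standard rules and associate a constant $\bar b$ with each.

1. **Upper confidence bounds (UCB).** Select a maximizer of $U_t$ over $\mathcal X_t$. Put $\bar b=b$.
2. **Thompson sampling at scale $b$.** Draw $\xi_t\sim\mathcal{GP}(0,k_t)$ and select a maximizer of $\mu_t+b\xi_t$ over $\mathcal X_t$. Put $\bar b=b\big(4+\sqrt{2\log(rT^2)}\big)$.

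Neither rule needs to know $\psi$, $\pi_t$ or the generator's probabilities.

## 4. Main results

### 4.1. Complexity measures

**Variance halvings.** Fix evaluation points $x_1,\dots,x_T\in\mathcal X_{\mathcal G}$ and a tolerance $s\ge0$. Call $[t,t']\subseteq[1,T+1]$ an *$s$-halving interval* if

$$
\sigma_t(x)>2\sigma_{t'}(x)+s\qquad\text{for some }x\in\mathcal X_{\mathcal G}.
$$

Let $J(s)$ be one plus the largest number of non-overlapping $s$-halving intervals, over all choices of evaluation points. Intervals may share endpoints. Define

$$
\Lambda_T=\int_0^\kappa J(s)\,ds .
$$

If $k$ has rank at most $D$ on $\mathcal X_{\mathcal G}$, Lemma 8 gives

$$
\kappa\le\Lambda_T\le\kappa\big(1+\min\{2\Gamma_T,\;5D,\;T\}\big).
\tag{4}
$$

**Discovery sequence.** A profile $\psi$ defines the nonincreasing sequence

$$
\delta_0=1,\qquad\delta_{n+1}=\delta_n-\int_0^{\delta_n}\psi(u)\,du .
$$

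For $\psi(u)=p_{\rm dis}\mathbf 1\{u>0\}$, this is $(1-p_{\rm dis})^n$. Finally, put

$$
L=\Big\lceil\frac{T}{1+2\Gamma_T}\Big\rceil,\qquad
\bar\delta=\frac1L\sum_{n=1}^L\delta_n,\qquad
h(u)=u\sqrt{\log(e/u)},\qquad h(0)=0 .
$$

### 4.2. Upper bounds

**Theorem 2** (Regret under posterior coverage). *Both rules of Section 3.2 satisfy*

$$
\mathrm{Regret}(T)\le T\varepsilon_{\rm sup}+C\Big[\bar b\big(\sigma\sqrt{T\Gamma_T}+\Lambda_T\big)+\omega+\Delta_T\Big],
$$

*where $\Delta_T$ may be taken to be any of the following.*

*(a) Under Assumption 1, $\Delta_T=(\omega+a\Lambda_T)\sum_{n=1}^T\delta_n$.*

*(b) Under Assumption 1 with $\psi(1/2)>0$, $\Delta_T=\dfrac{\omega+a\Lambda_T}{\psi(1/2)}+\kappa T\,h(\bar\delta)$.*

*(c) Under exact discovery (2), $\Delta_T=(\omega+a\kappa)/p_{\rm dis}$.*

By (4), $\Lambda_T\le\kappa(1+\sqrt{2T\Gamma_T})$. Part (c) therefore recovers (1) up to logarithmic factors, and Proposition 1 allows $N=\min\{|\mathcal X_{\mathcal G}|,r/p_{\rm dis}\}$. Parts (a) and (b) do not involve $p_{\rm dis}$.

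**Corollary 3** (Power-law profiles). *Let $p\in(0,1]$. If $\psi(u)=pu$, Theorem 2 holds with*

$$
\Delta_T=\frac{(\omega+a\Lambda_T)\log(2+pT)}{p}.
$$

*If $\psi(u)=pu^\alpha$ with $\alpha\ge1$, it holds with*

$$
\Delta_T=\frac{2^\alpha(\omega+a\Lambda_T)}{p}+\kappa\,T^{1-1/\alpha}\Big(\frac{1+\Gamma_T}{p}\Big)^{1/\alpha}\log^{3/2}(eT).
$$

**Interpretation.** Take a centered prior of rank $D$, and a generator that underweights the posterior by a factor of at most $K$. By (3), the discovery cost is $O(\kappa aD(1+K/r)\log(eT))$. This holds even with one proposal per round, and $K$ does not appear in the $\sqrt T$ term.

### 4.3. Lower bounds

Fix $D,N,T,\kappa,\sigma$, together with $p\in(0,1]$ and $\alpha\ge1$. Let $\mathfrak I$ be the class of prior–generator pairs with:

- at most $N+1$ points, kernel rank at most $D$, and variance at most $\kappa^2$;
- $\varepsilon_{\rm sup}=0$ and $\omega\le\kappa\sqrt{2\log T}$;
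- batches of at most two points and coverage profile $\psi(u)=pu^\alpha$.

**Theorem 4** (Lower bounds for every selection rule). *There is an absolute constant $C_0$ such that the following holds whenever $D\ge2$ and $C_0\log D\le\log N\le D/C_0$. For each inequality below, some instance in $\mathfrak I$ forces it on every selection rule, including rules that know the prior and the generator.*

*(i) $\mathrm{Regret}(T)\ge c\sqrt{\log N}\,\min\{\kappa T,\sigma\sqrt{DT}\}$. This instance has $\Gamma_T\le D$.*

*(ii) $\mathrm{Regret}(T)\ge c\,\kappa\sqrt{\log N}\,\min\{T,D/p\}$.*

*(iii) $\mathrm{Regret}(T)\ge c\,\kappa\,T^{1-1/\alpha}(D/p)^{1/\alpha}/\sqrt{\log T}$, provided $T\ge D/p$.*

**Corollary 5** (Minimax regret). *In the range of Theorem 4, let $T\ge D\max\{1/p,\sigma^2/\kappa^2\}$. The minimax regret over $\mathfrak I$ is*

$$
\widetilde\Theta\left(\sigma\sqrt{DT\log N}\;+\;\frac{\kappa D\sqrt{\log N}}{p}\;+\;\kappa\,T^{1-1/\alpha}\Big(\frac Dp\Big)^{1/\alpha}\right),
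$$

*and both rules of Section 3.2 attain it. The notation hides only constants depending on $\alpha$ and powers of $\log T$ and $\log(2+\kappa/\sigma)$.*

The first term is the cost of noise. The second is the cost of obtaining enough useful proposals to learn the objective. The third is the cost of optima that the posterior considers unlikely and the generator neglects.

For UCB with $\alpha=1$ and $N\ge T$, instances (i) and (ii) show more: the terms $a\sigma\sqrt{T\Gamma_T}$ and $a\Lambda_T/p$ in Theorem 2(b) are each attained up to an absolute constant.

### 4.4. Exponential separation on binary strings

Let $\mathcal X=\{-1,1\}^d$ and $f(x)=\langle\theta,x\rangle/\sqrt d$, with $\theta\sim\mathcal N(0,I_d)$. Then $\mathbb E\max f=\sqrt{2d/\pi}$.

**Regret comparison.** Under exact discovery, Proposition 1 gives $\mathbb Ef^*\le\sqrt{2\log(r/p_{\rm dis})}$. If $r/p_{\rm dis}\le e^{0.08d}$, it follows that $\varepsilon_{\rm sup}\ge0.39\sqrt d$. So for *every* generator, the bound (1) is of order at least

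$$
\min\{T\sqrt d,\;e^{0.08d}/r\}.
$$

In contrast, for any generator with full support and profile $pu$, Corollary 3 gives

$$
\mathrm{Regret}(T)=\widetilde O\big(\sigma d\sqrt T+d^{3/2}/p\big).
$$

One such generator returns the signs of a posterior draw of $\theta$ with probability $p$, and an arbitrary string otherwise.

**Role of the scale.** Now add a point $x_0$ with known value $0.4\sqrt d$. Let each batch consist of $x_0$ and an exact posterior draw of the global maximizer. Then $\varepsilon_{\rm sup}=0$ and $\psi(u)=u$, so the last bound holds with $p=1$.

**Proposition 6** (Unscaled Thompson sampling fails). *On this instance, Thompson sampling at any scale $b>0$ has regret at least $0.19\,T\sqrt d$ for all $T\le\exp(0.04d/b^2)$. UCB with $b<0.4\sqrt d$ satisfies the same lower bound for all $T$.*

*Proof.* As long as only $x_0$ is evaluated, the posterior equals the prior. Hence UCB with $b<0.4\sqrt d$ selects $x_0$ forever.

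For Thompson sampling, the pool at time $t$ contains at most $t$ strings. Under the prior, each has a sampled value of at least $0.4\sqrt d$ with probability at most $\frac12e^{-0.08d/b^2}$. By a union bound, $x_0$ is selected in all $T$ rounds with probability at least $1/2$.

This event is independent of $f$. On it, the expected regret per round is at least $(\sqrt{2/\pi}-0.4)\sqrt d>0.39\sqrt d$. Off it, regret is nonnegative. □

The rule analyzed by Sharma et al. has $b=1$. Since $\log N$ is of order $d$ here, the scale $\sqrt{\log N}$ is necessary for UCB, and necessary up to a factor $\sqrt{\log T}$ for Thompson sampling.

## 5. Conclusion

GaS can have low regret without proposing the exact optimum. It is enough that the generator covers the posterior of the optimum and that the selection rule is sufficiently optimistic. The pool then turns a persistent generation error into an additive cost, which our lower bounds show to be essentially optimal.

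Like (1), our analysis assumes a correctly specified GP and one evaluation per round. We have not measured the coverage profile of an actual LLM. Doing so, and training generators for coverage, are natural next steps.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

T. Desautels, A. Krause, and J. W. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 15, 2014.

D. J. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. *COLT*, 2025.

Z. Huang, H. Lam, and H. Zhang. Bayesian bandit algorithms with approximate inference in stochastic linear bandits. arXiv:2406.14071, 2024.

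S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.

H. Kim, C. Liu, and Y. Chen. Bayesian optimization with inexact acquisition: Is random grid search sufficient? arXiv:2506.11831, 2025.

N. Menet, A. Terzić, M. Hersche, A. Krause, and A. Rahimi. Thompson sampling via fine-tuning of LLMs. *ICLR*, 2026.

M. Phan, Y. Abbasi-Yadkori, and J. Domke. Thompson sampling with approximate inference. *NeurIPS*, 2019.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4), 2014.

S. Sharma, P. I. Frazier, and R. Astudillo. Generate-and-Select: A simple framework for Bayesian optimization with LLM proposals. Manuscript.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

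S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Yu, Y. Song, X. Yan, et al. Large discovery models: Empirically-grounded model-based open-ended search. arXiv:2608.15669, 2026.

Y. Zhu, J. C. Duchi, and B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

## A. Related work

### A.1. Regret with generated candidates

The framework, the support gap and bound (1) are due to Sharma et al. They also suggest replacing $p_{\rm dis}$ by a data-dependent quantity, and Assumption 1 is one way to do so.

Menet et al. (2026) fine-tune an LLM toward the posterior probability of maximality, which motivates coverage as a model of a generator. Their Theorem 1 adds a Bregman divergence from an ideal variational policy in each round, so it gives sublinear regret only if the average divergence vanishes. Yu et al. (2026) bound average regret using per-round quantities that measure how close the candidates come to the optimum and to the best acquisition value. Kim et al. (2025) study inexact acquisition maximization, including random grids. Theorem 2 differs in allowing a black-box generator of fixed batch size whose error never decreases.

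### A.2. Approximate posterior sampling and coverage

Phan et al. (2019) show that a constant divergence error can give Thompson sampling linear regret, and that forced exploration helps for some divergences. Huang et al. (2024) preserve regret rates in linear bandits when two different $\alpha$-divergences are bounded. Our setting differs from both: the surrogate is exact, access to candidates is approximate, and only a one-sided condition is needed.

In language model alignment, Foster et al. (2025) show that a base model's coverage of a good policy governs computation, while the number of reward queries can be independent of it. Our additive bound is in a similar spirit. Here the number of proposals per round is fixed, so poor coverage must be paid for in regret.

### A.3. Gaussian process bandits

Information gain bounds originate with Srinivas et al. (2010), and their use for Thompson sampling with Russo and Van Roy (2014). Iwazaki (2025) and Takeno and Iwazaki (2026) obtain $\widetilde O(\sqrt T)$ high-probability regret for smooth kernels on a cube. Those results assume exact maximization over the domain and do not address discovery.

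Several of our tools are borrowed. Epochs defined by determinant growth come from Abbasi-Yadkori et al. (2011), and the comparison of variances through information gain from Desautels et al. (2014). We use epochs only in the analysis. The constant-probability optimism of scaled Thompson sampling is due to Agrawal and Goyal (2013) and Abeille and Lazaric (2017). Separating the prior scale from the $\sqrt T$ term, as in Lemma 9, was done for linear models by Zhu et al. (2026).

## B. Acquisition rules

We use the following standard facts. Here $\zeta$ is a standard Gaussian vector and $F$ is $\ell$-Lipschitz.

- **Concentration.** $\mathbb P(F(\zeta)-\mathbb EF(\zeta)\ge\lambda)\le e^{-\lambda^2/2\ell^2}$ for $\lambda\ge0$.
- **Pisier's inequality** (Pisier, 1986). $\mathbb E|F(\zeta)-\mathbb EF(\zeta)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla F(\zeta)\|$.
- **Tails.** For $Z\sim\mathcal N(0,1)$ and $z\ge0$, both $\mathbb P(Z>z)$ and $\mathbb E(Z-z)_+$ are at most $\frac12e^{-z^2/2}$.

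Write $\bar U_t=\max_{x\in\mathcal X_t}U_t(x)$. The next lemma is the only property of the selection rule that we need.

**Lemma 7** (Optimism within the pool). *Both rules satisfy*

$$
\bar U_t-\mathbb E[\mu_t(x_t)\mid\mathcal F_t]\le\bar b\,\mathbb E[\sigma_t(x_t)\mid\mathcal F_t]+b\kappa/T .
$$

*Proof.* For UCB this is immediate. For Thompson sampling, condition on $\mathcal F_t$. Write $\xi_t(x)=\langle\zeta,v_x\rangle$ with $\|v_x\|=\sigma_t(x)$, and let $G=\max_{\mathcal X_t}(\mu_t+b\xi_t)$. Almost everywhere, $\|\nabla G\|=b\sigma_t(x_t)$.

Considering a maximizer of $U_t$ shows that $\mathbb P(G\ge\bar U_t)\ge\mathbb P(Z\ge1)>0.158$. Pisier's inequality then gives

$$
0.158\,(\bar U_t-\mathbb EG)_+\le\mathbb E(G-\mathbb EG)_+=\tfrac12\mathbb E|G-\mathbb EG|\le0.627\,b\,\mathbb E\sigma_t(x_t).
$$

Hence $\bar U_t\le\mathbb EG+4b\,\mathbb E\sigma_t(x_t)$.

Put $z=\sqrt{2\log(rT^2)}$. Since $|\mathcal X_t|\le rT$,

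$$
\mathbb E\xi_t(x_t)\le z\,\mathbb E\sigma_t(x_t)+\sum_{x\in\mathcal X_t}\mathbb E\big(\xi_t(x)-z\sigma_t(x)\big)_+\le z\,\mathbb E\sigma_t(x_t)+\kappa/T .
$$

Substituting into $\mathbb EG=\mathbb E\mu_t(x_t)+b\,\mathbb E\xi_t(x_t)$ proves the claim. □

## C. Regret analysis

### C.1. Variance halvings

Choose features with $k(x,x')=\langle\phi(x),\phi(x')\rangle$, so that $\|\phi(x)\|\le\kappa$. Note that $J(s)\le T+1$, and that $J(s)=1$ for $s\ge\kappa$.

**Lemma 8** (Number of halvings). *For every $s\ge0$, $J(s)\le1+2\Gamma_T$. If $s>0$ and all features of $\mathcal X_{\mathcal G}$ lie within distance $s/6$ of a $D$-dimensional subspace, then*

$$
J(s)\le1+D\log_2(1+4\kappa^2/s^2).
$$

*In particular, (4) holds.*

*Proof.* The GP update and Cauchy–Schwarz give

$$
\sigma_{i+1}^2(x)=\sigma_i^2(x)-\frac{k_i(x,x_i)^2}{\sigma^2+\sigma_i^2(x_i)}\ge\frac{\sigma_i^2(x)}{1+\sigma_i^2(x_i)/\sigma^2}.
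$$

A halving interval $[t,t']$ therefore satisfies $\frac12\sum_{i=t}^{t'-1}\log(1+\sigma_i^2(x_i)/\sigma^2)>\log2$. There are at most $\Gamma_T/\log2\le2\Gamma_T$ non-overlapping intervals of this kind.

For the second bound, write $\sigma_t(x)=\|\Sigma_t^{1/2}\phi(x)\|$, where

$$
\Sigma_t=\Big(I+\sigma^{-2}\sum_{i<t}\phi(x_i)\phi(x_i)^\top\Big)^{-1}\preceq I .
$$

Let $x$ witness an $s$-halving interval $[t,t']$, and let $v$ be the projection of $\phi(x)$ onto the subspace. The triangle inequality gives $\|\Sigma_t^{1/2}v\|>2\|\Sigma_{t'}^{1/2}v\|+s/2$. In particular, $v\neq0$.

Let $Q_t$ be the compression of $\Sigma_t$ to the subspace, plus $(s^2/4\kappa^2)I$. Squaring the last inequality and using $\|v\|\le\kappa$ yields $v^\top Q_tv\ge2v^\top Q_{t'}v$. Also $Q_t\succeq Q_{t'}$. All eigenvalues of $Q_{t'}^{-1/2}Q_tQ_{t'}^{-1/2}$ are thus at least 1, and one is at least 2. Hence $\det Q_t\ge2\det Q_{t'}$.

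The determinants are nonincreasing in $t$, and $\det Q_1/\det Q_{T+1}\le(1+4\kappa^2/s^2)^D$. This proves the second bound. Finally, $\int_0^1\log_2(1+4/u^2)\,du=(\log5+4\arctan\frac12)/\log 2<5$, which gives (4). □

**Lemma 9** (Sum of standard deviations). *For all evaluation sequences in $\mathcal X_{\mathcal G}$,*

$$
\sum_{t=1}^T\sigma_t(x_t)\le4\sigma\sqrt{T\Gamma_T}+2\Lambda_T .
$$

*Proof.* We have $y\le8\log(1+y)$ on $[0,16]$. By Cauchy–Schwarz, the rounds with $\sigma_t(x_t)\le4\sigma$ contribute at most $4\sigma\sqrt{T\Gamma_T}$.

In any other round, $\sigma_{t+1}(x_t)\le\sigma<\sigma_t(x_t)/4$. Thus $[t,t+1]$ is an $s$-halving interval for every $s\le\sigma_t(x_t)/2$. For each $s$, at most $J(s)$ of these rounds have $\sigma_t(x_t)/2\ge s$. Integrating over $s\in[0,\kappa]$ bounds their contribution by $2\Lambda_T$. □

### C.2. Regret decomposition

Sharma et al. compare $f^*$ with the best true value in the pool. We compare it with the best upper confidence bound in the pool. Define the *optimism deficit*

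$$
O_t=(f^*-\bar U_t)_+ .
$$

**Proposition 10** (Regret decomposition). *Both rules satisfy*

$$
\mathrm{Regret}(T)\le
\underbrace{T\varepsilon_{\rm sup}}_{\text{support}}
+\underbrace{\sum_{t=1}^T\mathbb EO_t}_{\text{discovery}}
+\underbrace{\bar b\big(4\sigma\sqrt{T\Gamma_T}+3\Lambda_T\big)}_{\text{selection}} .
$$

*Proof.* Since $\mathbb Ef(x_t)=\mathbb E\mu_t(x_t)$, we have $\mathbb E[f^*-f(x_t)]\le\mathbb EO_t+\mathbb E[\bar U_t-\mu_t(x_t)]$. Sum over $t$, apply Lemmas 7 and 9, and use $b\kappa\le\bar b\Lambda_T$. □

**Confidence event.** Let $x^\dagger$ be the first element of $\mathcal P_1$ in a fixed ordering. It is independent of $f$ and belongs to every pool. Put $\rho=\omega+2a\kappa$, and define

$$
\mathcal E=\big\{|f(x)-\mu_t(x)|\le a\sigma_t(x)\ \text{ for all }t\le T\text{ and }x\in\mathcal X^\circ\cup\{x^\dagger\}\big\}.
$$

Conditioning on $\mathcal F_t$ for each $t$ and taking a union bound gives $\mathbb P(\mathcal E^c)\le(N+1)Te^{-a^2/2}\le T^{-2}$.

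On $\mathcal E$ we have $\bar U_t\ge f(x^\dagger)$. The inequalities at $t=1$ then give

$$
O_t\le f^*-f(x^\dagger)\le\rho .
\tag{5}
$$

On every outcome,

$$
O_t\le\omega+\max_{\mathcal X^\circ}|f-m|+|\mu_t(x^\dagger)-m(x^\dagger)| .
$$

Integrating the union bound shows that the maximum has second moment at most $(a^2+1)\kappa^2$. By Jensen's inequality, the last term has second moment at most $\kappa^2$. Since $a\ge1$, we get $(\mathbb EO_t^2)^{1/2}\le2\rho$. Cauchy–Schwarz now yields

$$
\sum_{t=1}^T\mathbb E[O_t\mathbf 1_{\mathcal E^c}]\le2\rho .
\tag{6}
$$

### C.3. Bounding the discovery regret

**Target sets.** Fix a time $\tau\le T$ and a tolerance $\lambda>0$. Freeze a confidence bound at time $\tau$, and set

$$
V=\mu_\tau+a\sigma_\tau,\qquad
Y=\min\{f^*,V(x^*)\},\qquad
A_{\tau,\lambda}=\{x\in\mathcal X^\circ:V(x)\ge Y-\lambda\}.
$$

We will wait for any point of $A_{\tau,\lambda}$ in place of $x^*$. This set depends on $f$, and its posterior mass changes as data arrive. The next lemma handles both issues by ranking $Y$ within its current posterior distribution.

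**Lemma 11** (Time to reach a target set). *Under Assumption 1, for $1\le n\le T-\tau+1$, the probability $e_n=\mathbb P(\mathcal X_{\tau+n-1}\cap A_{\tau,\lambda}=\emptyset\mid\mathcal H_\tau)$ satisfies*

$$
e_n\le\delta_n
\qquad\text{and}\qquad
e_n\le(1-\psi(1/2))^n+\min\{\delta_n,2e^{-\lambda^2/4\kappa^2}\}+T^{-3}.
$$

*Proof.* Condition on $\mathcal H_\tau$ throughout, and write $A=A_{\tau,\lambda}$. Let $M_n$ be the event defining $e_n$, and let $M_0$ be the whole space. These events decrease with $n$, because the pool only grows.

Fix $t=\tau+n\le T$. Let $S_t=\sum_{x\in A}\pi_t(x)$ be the posterior mass of the realized set $A$. Both $A$ and $M_n$ are determined by $(\mathcal H_t,f)$, and $\mathcal P_t$ is independent of $f$ given $\mathcal H_t$. Applying Assumption 1 to each of the finitely many values of $A$ gives

$$
e_{n+1}\le e_n-\mathbb E[\mathbf 1_{M_n}\psi(S_t)].
\tag{7}
$$

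Let $f'$ be a conditionally independent copy of $f$ given $\mathcal H_t$. Define $f'^*$ and $Y'$ from $f'$, using the same $V$. If $Y'\ge Y-\lambda$, then almost surely the maximizer of $f'$ lies in $A$. Therefore

$$
S_t\ge\mathbb P(Y'\ge Y-\lambda\mid\mathcal H_t,f).
\tag{8}
$$

*First bound.* Let $\upsilon$ be an independent uniform variable on $[0,1]$. Since $Y$ and $Y'$ are conditionally i.i.d., the randomized rank

$$
W=\mathbb P(Y'>Y\mid\mathcal H_t,f)+\upsilon\,\mathbb P(Y'=Y\mid\mathcal H_t,f)
$$

is uniform on $[0,1]$. By (8), $S_t\ge W$. Among events of probability $e_n$, the integral of $\psi(W)$ is smallest on $\{W\le e_n\}$, because $\psi$ is nondecreasing. Thus (7) gives

$$
e_{n+1}\le e_n-\int_0^{e_n}\psi(u)\,du .
$$

The right side is nondecreasing in $e_n$, since $\psi\le1$. Induction yields $e_n\le\delta_n$.

*Second bound.* Given $\mathcal H_t$, the difference $f^*-f'^*$ is a centered, $\sqrt2\kappa$-Lipschitz function of a standard Gaussian vector. Hence $\mathbb P(f^*-f'^*>\lambda)\le e^{-\lambda^2/4\kappa^2}$. A union bound under the posterior at time $\tau$ also gives

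$$
\mathbb P(Y'<f'^*)=\mathbb P(f^*>V(x^*))\le\tfrac12Ne^{-a^2/2}\le\tfrac12T^{-3}.
$$

If $Y'<Y-\lambda$, one of these two events occurs. By (8) and Markov's inequality,

$$
\mathbb P(S_t<1/2)\le2\,\mathbb P(Y'<Y-\lambda)\le\chi,\qquad\chi:=2e^{-\lambda^2/4\kappa^2}+T^{-3}.
$$

Now (7) gives $e_{n+1}\le e_n-\psi(1/2)(e_n-\chi)$, and so $e_n\le\chi+(1-\psi(1/2))^n$. Combining this with the first bound completes the proof. □

**Epochs.** A point of the target set keeps the deficit small until its standard deviation halves. To exploit this, we use a separate partition of time for each size of deficit.

**Proposition 12** (Number of rounds with a large deficit). *Under Assumption 1, for every $\lambda>0$, the sum $H(\lambda)=\sum_{t=1}^T\mathbb P(O_t>2\lambda,\ \mathcal E)$ satisfies*

$$
H(\lambda)\le2J\Big(\frac\lambda{2a}\Big)\sum_{n=1}^T\delta_n .
\tag{9}
$$

*If $\psi(1/2)>0$, it also satisfies*

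$$
H(\lambda)\le\frac{2J(\lambda/2a)}{\psi(1/2)}+4T\min\{\bar\delta,2e^{-\lambda^2/4\kappa^2}\}+4T^{-2}.
\tag{10}
$$

*Proof.* Put $s=\lambda/(2a)$, $j=\min\{J(s),T\}$ and $\ell=\lceil T/j\rceil$. Partition the rounds into epochs, the first starting at time 1. If an epoch starts at $\tau$, the next starts at the first $t>\tau$ for which $t-\tau=\ell$ or $[\tau,t]$ is an $s$-halving interval. Whether an epoch starts at a given time $\tau$ is determined by $\mathcal H_\tau$.

Up to time $T$, at most $j-1$ restarts are caused by halvings, and at most $T/\ell\le j$ by the length limit. So there are at most $2j$ epochs.

Suppose $\mathcal E$ holds and $t$ lies in the epoch starting at $\tau$. Then $Y=f^*$. For every $x\in\mathcal X^\circ$, the inequality $\sigma_\tau(x)\le2\sigma_t(x)+s$ gives

$$
V(x)\le f(x)+2a\sigma_\tau(x)\le\mu_t(x)+5a\sigma_t(x)+2as=U_t(x)+\lambda .
$$

If the pool meets $A_{\tau,\lambda}$, it follows that $\bar U_t\ge f^*-2\lambda$. Hence $O_t>2\lambda$ forces $\mathcal X_t\cap A_{\tau,\lambda}=\emptyset$. Dropping the requirements that $\mathcal E$ holds and that the epoch is still running, we obtain

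$$
H(\lambda)\le\sum_{\tau=1}^T\ \sum_{n=1}^{\min\{\ell,\,T-\tau+1\}}\mathbb P\big(\text{an epoch starts at }\tau,\ \ \mathcal X_{\tau+n-1}\cap A_{\tau,\lambda}=\emptyset\big).
$$

Condition each term on $\mathcal H_\tau$ and apply Lemma 11. Its first bound gives (9).

For (10), Lemma 8 gives $j\le1+2\Gamma_T$, so $\ell\ge L$. Since $\delta_n$ is nonincreasing, $\ell^{-1}\sum_{n\le\ell}\delta_n\le\bar\delta$. The second bound of Lemma 11 therefore yields

$$
H(\lambda)\le\frac{2j}{\psi(1/2)}+2j\ell\Big(\min\{\bar\delta,2e^{-\lambda^2/4\kappa^2}\}+T^{-3}\Big).
$$

Finally, $j\ell\le2T$. □

### C.4. Proofs of the upper bounds

*Proof of Theorem 2.* By Proposition 10 and (6), it remains to bound $\sum_t\mathbb E[O_t\mathbf 1_{\mathcal E}]$. Terms of order $\rho$ are absorbed in the stated bound, since $\rho\le\omega+2a\Lambda_T$. By (5),

$$
\sum_{t=1}^T\mathbb E[O_t\mathbf 1_{\mathcal E}]=2\int_0^{\rho/2}H(\lambda)\,d\lambda .
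$$

Moreover,

$$
\int_0^{\rho/2}J(\lambda/2a)\,d\lambda\le2a\Lambda_T+\rho/2\le3(\omega+a\Lambda_T).
$$

Integrating (9) proves (a).

For $u\in(0,1]$, splitting the integral at $\lambda=2\kappa\sqrt{\log(2/u)}$ gives

$$
\int_0^\infty\min\{u,2e^{-\lambda^2/4\kappa^2}\}\,d\lambda\le\kappa u\big(2\sqrt{\log(2/u)}+\sqrt\pi\big)\le4\kappa h(u).
$$

The integral vanishes when $u=0$. Integrating (10) now proves (b).

For (c), note that $O_t=0$ on $\mathcal E\cap\{x^*\in\mathcal X_t\}$. By (2) and (5),

$$
\sum_{t=1}^T\mathbb E[O_t\mathbf 1_{\mathcal E}]\le\rho\sum_{t\ge1}(1-p_{\rm dis})^t\le\rho/p_{\rm dis}.\qquad\square
$$

*Proof of Corollary 3.* Here $\delta_{n+1}=\delta_n\big(1-p\delta_n^\alpha/(\alpha+1)\big)$. The inequality $(1-z)^{-\alpha}\ge1+\alpha z$ gives $\delta_{n+1}^{-\alpha}\ge\delta_n^{-\alpha}+p/2$. Hence

$$
\delta_n\le(1+pn/2)^{-1/\alpha}.
$$

For $\alpha=1$, we get $\sum_{n=1}^T\delta_n\le(2/p)\log(1+pT/2)$, and Theorem 2(a) gives the first claim.

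For any $\alpha\ge1$, using $(L/n)^{1/\alpha}\le L/n$ for $n\le L$ gives

$$
\bar\delta\le\Big(\frac2{pL}\Big)^{1/\alpha}\log(eT)\le z,\qquad z:=4\Big(\frac{1+\Gamma_T}{pT}\Big)^{1/\alpha}\log(eT).
$$

The function $h$ is increasing on $[0,1]$, and $z\ge1/T$. Thus $h(\bar\delta)\le h(\min\{z,1\})\le z\sqrt{\log(eT)}$. Apply Theorem 2(b). □

## D. Lower bounds

Parts (i) and (ii) of Theorem 4 use a domain in which learning a small fraction of the feature directions resolves only a few candidates. We need two more standard facts (Vershynin, 2018, Chapter 7).

- A $D\times D$ standard Gaussian matrix $G$ satisfies $\mathbb E\|G\|_{\rm op}\le2\sqrt D$.
- **Sudakov's inequality.** There is an absolute $c_1\in(0,1]$ such that any $N$ vectors $\phi_x$ at pairwise distance at least $1/2$ satisfy $\mathbb E\max_x\langle\theta,\phi_x\rangle\ge c_1\sqrt{\log N}$ for $\theta\sim\mathcal N(0,I)$.

Put $\gamma=c_1/8$, take $C_0\ge32/c_1^2$ sufficiently large, and define

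$$
\mathcal M=\{M\in\mathbb R^{D\times D}:\ 0\preceq M\preceq I,\ \operatorname{tr}M\le\gamma^2D/4\}.
$$

### D.1. A hard domain

**Lemma 13** (Construction). *In the range of Theorem 4, there are vectors $\phi_1,\dots,\phi_N$ in the unit ball of $\mathbb R^D$, at pairwise distance at least $1/2$, with the following property. For every $M\in\mathcal M$, fewer than $D$ indices $x$ satisfy $\phi_x^\top M\phi_x>\gamma^2$.*

*Proof.* Take $\phi_x=g_x/(2\sqrt D)$ with independent $g_x\sim\mathcal N(0,I_D)$. By standard chi-squared tail bounds, the norm and distance conditions fail with probability at most $Ne^{-D/2}+N^2e^{-D/16}$.

For a set $S$ of $D$ indices, let $G_S$ have columns $(g_x)_{x\in S}$, and put

$$
F(G_S)=\sup_{M\in\mathcal M}\|M^{1/2}G_S\|_{\rm F}.
$$

This function is 1-Lipschitz in the Frobenius norm, and $\mathbb EF\le(\gamma\sqrt D/2)\,\mathbb E\|G_S\|_{\rm op}\le\gamma D$. By concentration, the probability that $F(G_S)>2\gamma D$ for some $S$ is at most $N^De^{-\gamma^2D^2/2}$.

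For large $C_0$, the failure probabilities sum to less than one. On the remaining event, $\sum_{x\in S}\phi_x^\top M\phi_x\le\gamma^2D$ for all $S$ and all $M\in\mathcal M$. So no $D$ indices can all exceed $\gamma^2$. □

Add the null point $\phi_0=0$. For $0<w\le\kappa$, let $f(x)=w\langle\theta,\phi_x\rangle$ with $\theta\sim\mathcal N(0,I_D)$. The reduction in the covariance of $\theta$ before round $t$ is

$$
M_t=I-\Big(I+\frac{w^2}{\sigma^2}\sum_{i<t}\phi_{x_i}\phi_{x_i}^\top\Big)^{-1}.
$$

It satisfies $0\preceq M_t\preceq M_{t+1}\preceq I$, and

$$
\operatorname{tr}M_t\le\min\big\{Tw^2/\sigma^2,\ \#\{\text{distinct non-null points evaluated before round }t\}\big\}.
\tag{11}
$$

**Lemma 14** (Regret before enough is learned). *For any generator and selection rule, if $M_t\in\mathcal M$ almost surely, then*

$$
\mathbb E[\max f-f(x_t)]\ge\tfrac12c_1w\sqrt{\log N}.
$$

*Proof.* The GP update gives $\mu_t(x)=\sum_{i<t}d_i(x)Z_i$, where

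$$
d_i(x)=\frac{k_i(x,x_i)}{\sqrt{\sigma^2+\sigma_i^2(x_i)}},\qquad
Z_i=\frac{y_i-\mu_i(x_i)}{\sqrt{\sigma^2+\sigma_i^2(x_i)}} .
$$

Given $(\mathcal F_i,x_i)$, the coefficient $d_i(x)$ is known and $Z_i$ is standard Gaussian. The variance update gives $\sum_{i<n}d_i(x)^2=w^2\phi_x^\top M_n\phi_x$ for every $n$.

By iterated conditioning, a sum of the $Z_i$ with predictable coefficients whose squares total at most $v^2$ has moment generating function at most $e^{\lambda^2v^2/2}$. The expected maximum of $n$ such sums is therefore at most $v\sqrt{2\log n}$.

Let $\nu(x)$ be the first $i<t$ with $\phi_x^\top M_{i+1}\phi_x>\gamma^2$, or $\infty$ if there is none. The event $\{\nu(x)\le i\}$ is determined by $x_1,\dots,x_i$, before $Z_i$ is observed. Split

$$
\mu_t(x)=\sum_{i<t}\mathbf 1\{i<\nu(x)\}\,d_i(x)Z_i+\sum_{i<t}\mathbf 1\{i\ge\nu(x)\}\,d_i(x)Z_i .
$$

In the first sum, the squared coefficients total at most $w^2\gamma^2$. Its expected maximum over $x$ is at most $w\gamma\sqrt{2\log(N+1)}$.

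The second sum vanishes unless $\phi_x^\top M_t\phi_x>\gamma^2$. By Lemma 13, this holds for fewer than $D$ points. List them as $z_1,z_2,\dots$ in increasing order of $\nu$, breaking ties by index. For each $j<D$, consider the coefficients $\mathbf 1\{\nu(z_j)\le i\}\,d_i(z_j)$, taken to be zero if $z_j$ does not exist. They are predictable, since $x_1,\dots,x_i$ determine whether the $j$th point has crossed the threshold and which point it is. Their squares total at most $w^2$.

For every $x$, the second sum is thus zero or one of these $D-1$ sums. Its expected maximum is at most $w\sqrt{2\log D}$. Consequently,

$$
\mathbb Ef(x_t)\le\mathbb E\max_x\mu_t(x)\le w\big(2\gamma+\sqrt{2/C_0}\big)\sqrt{\log N}\le\tfrac12c_1w\sqrt{\log N}.
$$

Sudakov's inequality completes the proof. □

### D.2. Proof of Theorem 4

For (i) and (ii), use the domain of Section D.1. In each round, the generator flips an independent coin with success probability $p$. On success, it proposes a posterior draw of the global maximizer. Otherwise it proposes the null point. Then $\varepsilon_{\rm sup}=\omega=0$, and coverage holds with profile $pu\ge pu^\alpha$.

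**(i) Noise.** Take $w=\min\{\kappa,(\gamma\sigma/2)\sqrt{D/T}\}$. By (11), $M_t\in\mathcal M$ for every $t\le T$. Summing Lemma 14 over $t$ proves the bound. Moreover, $\Gamma_T\le Tw^2/(2\sigma^2)\le D$.

**(ii) Scarce proposals.** Take $w=\kappa$ and $T_0=\min\{T,\lfloor\gamma^2D/(8p)\rfloor\}$. Since $D\ge C_0^2\log2$ is large, $T_0\ge c\min\{T,D/p\}$. By Markov's inequality, with probability at least $1/2$, at most $\gamma^2D/4$ of the first $T_0$ coins succeed.

Condition on any such coin sequence. The coins are independent of $\theta$ and of the noise, so the conditioned process still follows the model of Section 2, with the same prior. Each non-null point in the pool requires a success. Thus (11) gives $M_t\in\mathcal M$ for all $t\le T_0$, and Lemma 14 applies. Regret is nonnegative for all other coin sequences. Hence

$$
\mathrm{Regret}(T)\ge\tfrac14c_1\kappa T_0\sqrt{\log N}.
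$$

**(iii) Unlikely optima.** Put $u=(D/(2pT))^{1/\alpha}<1$, and choose $z>0$ with $\mathbb P(Z>z)=u/D$. Since $u\ge D/(2T)$, we have $z\le\sqrt{2\log T}$.

The domain has one safe point with known value $\kappa z$, and $D$ risky points with independent $\mathcal N(0,\kappa^2)$ values. Every batch contains the safe point. With probability $pu^\alpha=D/(2T)$, it also contains a uniformly random risky point. The batches are independent of one another and of $f$.

We first check coverage. A set that contains the safe point, or a point already proposed, is met with probability one. Any other set $A$ consists of $j$ risky points that have never been evaluated. Each can be optimal only by reaching $\kappa z$, so $\pi_t(A)\le ju/D$. The generator meets $A$ with probability

$$
pu^\alpha j/D\ge p(ju/D)^\alpha\ge p\,\pi_t(A)^\alpha .
$$

The instance therefore belongs to $\mathfrak I$.

For $t\le T$, each risky point is absent from $\mathcal X_t$ with probability at least $1/2$, independently of $f$. If a point $x$ is absent and is the only one whose value exceeds $\kappa z$, the regret in that round is at least $f(x)-\kappa z$. These events are disjoint for different $x$. So the expected regret in each round is at least

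$$
\frac D2\Big(1-\frac uD\Big)^{D-1}\kappa\,\mathbb E(Z-z)_+\ge\frac{\kappa D}{2e}\,\mathbb E(Z-z)_+ .
$$

The Gaussian hazard rate at $y\ge0$ is at most $y+1$. Hence $\mathbb P\big(Z>z+\frac1{z+2}\big)\ge e^{-1}\mathbb P(Z>z)$, which gives $\mathbb E(Z-z)_+\ge u/(eD(z+2))$. Summing over rounds yields

$$
\mathrm{Regret}(T)\ge c\,\kappa Tu/\sqrt{\log T}.
$$

Since $u\ge\frac12(D/(pT))^{1/\alpha}$, this proves (iii). □

### D.3. Proof of Corollary 5

Under the condition on $T$, the minima in Theorem 4(i) and (ii) are attained by their second arguments. The minimax regret is at least the largest of the three lower bounds, and hence at least one third of their sum.

For the upper bound, apply Theorem 2 and the second part of Corollary 3, with $N+1$ in place of $N$. Every instance in $\mathfrak I$ satisfies

$$
\Gamma_T\le\tfrac D2\log(1+T\kappa^2/\sigma^2),\qquad
\Lambda_T\le\kappa(1+5D),\qquad
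\omega\le\kappa\sqrt{2\log T},\qquad r\le2 .
$$

Substituting these bounds gives the stated rate. □
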